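# Low-degree polynomials and the sample–time trade-off for testing Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Russo [Rus21] studied the problem of distinguishing a Gaussian Graphical Model (GGM) on $p$ vertices from a copy in which one edge is perturbed by $\kappa$. For condition number $\gamma$, that work places the threshold between $\log p/(\gamma^2\kappa^2)$ and $\gamma^2\log p/\kappa^2$ and finds no information-computation gap.

We allow the perturbation to change up to $d\le p^{1/20}$ entries in every row, with no assumption on the conditioning of the alternative. For every well-conditioned or diagonally dominant null, we prove that the threshold for polynomials of degree $\Theta(r\log p)$ has order
$$\left(\frac1{\kappa^2}+\frac d\kappa+\frac{d^2}r\right)\log p,$$
and that a test running in time $p^{O(r)}$ per sample attains it. The first two terms give the information threshold. The low degree model therefore predicts a gap of order $1+d\kappa$ at each such null.

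We also find exact constants. In Russo's problem, edge $\{i,j\}$ becomes detectable at $4\log p/(\kappa^2\Sigma_{ii}\Sigma_{jj})$ samples, where $\Sigma$ is the inverse of the unit-diagonal precision matrix. In the general problem, when $d\kappa\to0$ and $d=p^{o(1)}$, the threshold is $(4+o(1))\log p/\kappa^2$ for every $d$-sparse null, however ill-conditioned.

## 1 Introduction

A distinguishing problem has an *information-computation gap* when efficient tests need many more samples than unrestricted ones. Low-degree polynomials are a standard tool for predicting such gaps [Hop18, KWB19, BBH+20].

For GGMs, [Rus21] finds no gap when one edge of a well-conditioned null is perturbed, and no evidence of one for diagonally dominant nulls. It offers two explanations: either testing against a fixed null is too easy, or these matrices are the wrong place to look. We show that each of these nulls does exhibit a gap once the perturbation is rich enough, and we determine its size.

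### 1.1 Model

We observe $m$ independent samples from a centered Gaussian on $\mathbb R^p$. The null precision matrix $\Theta\succ0$ is known, and we rescale the coordinates so that $\Theta_{ii}=1$. Put $\Sigma=\Theta^{-1}$, $\langle a,b\rangle_\Sigma=a^\top\Sigma b$ and $\theta_i=\Theta e_i$. Then
$$\|\theta_i\|_\Sigma=1,\qquad \langle\theta_i,a\rangle_\Sigma=a(i),\qquad |a(i)|\le\|a\|_\Sigma. \tag{1.1}$$
The signed edge strengths of a precision matrix $\Theta'$ are $\rho_{ij}(\Theta')=\Theta'_{ij}/\sqrt{\Theta'_{ii}\Theta'_{jj}}$.

**Definition 1.1.** A matrix $W\succ0$ is *walk-summable* if $DWD$ is diagonally dominant for some positive diagonal $D$. We call $\Theta$ *$\gamma$-dominant* if $W\preceq\Theta\preceq\gamma W$ for a walk-summable $W$, which is given along with $\Theta$.

This property is invariant under rescaling. A matrix of condition number $\gamma$ is $\gamma$-dominant with $W$ diagonal. A diagonally dominant matrix is $1$-dominant, whatever its condition number.

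### 1.2 Overview of techniques

**Tests.** A sparse vector splits efficiently into $2$-sparse vectors in the geometry of a walk-summable matrix. As a result, agreement of two covariance matrices on a few small subspaces forces entrywise agreement of their inverses. Only the null needs to be dominant for this argument.

**Lower bounds.** In an ill-conditioned model, perturbing single coordinates can be easy to detect. We instead perturb along sparse linear forms that are almost independent under the null.

### 1.3 Problem and goals

**Problem 1.2.** Let $0<\kappa\le1/2$. The class $\mathcal A=\mathcal A(\Theta,d,\kappa)$ consists of the symmetric $\Delta$ with at most $d$ nonzero entries per row such that $\Theta+\Delta\succ0$ and
$$\max_{i\ne j}|\rho_{ij}(\Theta+\Delta)-\rho_{ij}(\Theta)|\ge\kappa .$$
Distinguish $\mathcal N(0,\Theta^{-1})$ from $\mathcal N(0,(\Theta+\Delta)^{-1})$, where $\Delta\in\mathcal A$ is unknown.

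The single-edge perturbations of [Rus21] have $d=1$. Any two $d$-sparse matrices with different supports and all edge strengths at least $\kappa$ differ by an element of $\mathcal A(\Theta,2d,\kappa)$. Thus our tests also solve the general Problem 1.4 of that paper.

**Question 1.3.** For a given null, how many samples does Problem 1.2 need at each polynomial degree?

### 1.4 Organization and summary of results

Section 2 collects the tools and Section 3 discusses earlier work. Section 4 proves the following two results.

**Theorem 1.4** (Theorem 4.1, *informal*). *For every $O(1)$-dominant null, the information threshold has order $(\kappa^{-2}+d/\kappa)\log p$. At degree $\Theta(r\log p)$ the threshold has order $(\kappa^{-2}+d/\kappa+d^2/r)\log p$, and it is attained in time $p^{O(r)}m$.*

**Theorem 1.5** (Theorem 4.13, *informal*). *In the single-edge problem of [Rus21], the optimal advantage of a test is asymptotically the fraction of pairs with $m\kappa^2\Sigma_{ii}\Sigma_{jj}>4\log p$.*

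Section 5 drops the dominance assumption.

**Theorem 1.6** (Theorems 5.1 and 5.2, *informal*). *For every null, $O((\kappa^{-2}+d/\kappa)\log p)$ samples suffice at degree $O(d\log p)$. For sparse nulls and $d\kappa\to0$, the threshold is $(4+o(1))\log p/\kappa^2$.*

## 2 Techniques

Throughout, $p\to\infty$ and logarithms are natural.

### 2.1 Low Degree Likelihood Ratio Test

Fix a prior $u\sim\mathcal S$ on perturbations $\Delta_u$. Let $P_0$ be the null law of the $m$ samples and $P_{\mathcal S}$ the mixture of the alternative laws. Define
$$\mathrm{Adv}_k=\sup_f\frac{\mathbb E_{P_{\mathcal S}}f-\mathbb E_{P_0}f}{\sqrt{\operatorname{var}_{P_0}f}},$$
where $f$ ranges over nonconstant polynomials whose monomials each involve at most $k$ samples. This is the norm of the centered low degree likelihood ratio (LDLR) of samplewise degree $(\infty,k)$ used in [Rus21].

**Fact 2.1** ([BBH+20, Claim 3.3]). *Suppose the one-sample likelihood ratios $\bar D_u$ are square integrable under the null, and let $K_{uv}=\langle\bar D_u,\bar D_v\rangle$. Then*
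$$\mathrm{Adv}_k^2=\sum_{1\le t\le k}\binom mt\,\mathbb E_{u,v\sim\mathcal S}(K_{uv}-1)^t .$$

In particular $\mathrm{Adv}_m^2=\mathbb E K_{uv}^m-1$ is the $\chi^2$-divergence. If it vanishes, so does the total variation distance.

**Fact 2.2** ([DS01, Theorem II.13]). *For $n\le m$, all singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.*

### 2.2 Information-Computation Gap

Let $m_{\mathsf{STAT}}$ be the least $m$ at which some test has both errors at most $1/3$, uniformly over $\mathcal A$. Let $m_k$ be the least $m$ at which $\mathrm{Adv}_k\ge1$ for every prior on $\mathcal A$.

The low degree model uses degree $r\log p$ as a proxy for time $p^{O(r)}$, and predicts a gap when $m_{O(\log p)}\gg m_{\mathsf{STAT}}$. Our bounds on $m_k$ are unconditional. Reading them as lower bounds against all algorithms is conjectural. Running times count arithmetic operations.

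## 3 Related Work

### 3.1 GGM: Single-edge perturbations

For condition number $\gamma$ and $\kappa=o(1)$, Theorems 4.10 and 4.11 of [Rus21] state that the LDLR is bounded for $m\le c\log p/(\gamma^2\kappa^2)$ and diverges at degree $O(\log p)$ for $m\ge C\gamma^2\log p/\kappa^2$. Theorem 5.1 there treats diagonally dominant nulls, with priors on polynomially many perturbations of bounded norm.

The rate $\log p/\kappa^2$ goes back to [WWR10]. The critical value $4\log p$ is familiar from maximum-type tests, such as that of [XCC15] for well-conditioned models.

### 3.2 GGM: Learning and estimation

Every GGM of degree $d$ with edge strengths at least $\kappa$ can be learned from $O(d\log p/\kappa^2)$ samples in time $p^{O(d)}$ [MVL20]. Walk-summable models can be learned in polynomial time [KKMM20]. The latter result does not solve Problem 1.2, because our alternatives need not be walk-summable.

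The estimation error $d\log p/m$ for a single precision entry, which corresponds to our term $d/\kappa$, was identified in [RSZZ15]. Our lower bound for that term adapts their construction. The identity relating differences of precision and covariance matrices is used for estimation in [ZCL14].

### 3.3 GGM: Gaps at the empty graph

The closest work is [KKMR24]. Using negatively spiked sparse PCA, as does [BDT24], it gives low-degree evidence that $d^{2-\epsilon}\log p$ samples are necessary at constant $\kappa$. It also gives a matching test for the *empty* graph. The shape $d^2/r$ is known from sparse PCA [DKWB24]. The existence of a gap at $\Theta=\mathrm{Id}$ is therefore not new.

To our knowledge, the new points are the efficient test for general dominant nulls, the lower bounds at each such null, and the tight joint dependence on $d,\kappa,r$ and $\log p$.

Our proofs use Maurey's sampling argument [Pis81], Ingster's truncated second moment method [IS03], and the factor-width-two description of walk-summable matrices [BCPT05]. The trace identity in Lemma 4.8 is a form of Foster's theorem on effective resistances. Dictionaries that represent sparse vectors with small $\ell_1$-norm appear in [KKMR23].

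## 4 Proofs of results

**Theorem 4.1** (Main theorem). *Fix $\gamma\ge1$. Let $\Theta$ be $\gamma$-dominant, $4\le d\le p^{1/20}$, $r\in\{1,\dots,d\}$ and $k=9r\log p$. For large $p$, with constants depending only on $\gamma$,*
$$m_{\mathsf{STAT}}\asymp\Big(\frac1{\kappa^2}+\frac d\kappa\Big)\log p,\qquad m_k\asymp\Big(\frac1{\kappa^2}+\frac d\kappa+\frac{d^2}r\Big)\log p .$$
*A test with vanishing errors attains the second bound in time $p^{O(r)}m$.*

The lower bounds follow from Lemma 4.4, Theorem 4.5, and Theorem 4.7 with $9r$ in place of $r$. The upper bounds follow from Theorem 4.10, with $r=d$ for $m_{\mathsf{STAT}}$.

### 4.1 LDLR Reformulation for GGMs

Let $B_u=\Theta^{1/2}(\Theta+\Delta_u)^{-1}\Theta^{1/2}-I$. If $\|B_u\|,\|B_v\|<1$, Gaussian integration gives
$$K_{uv}=\det(I-B_uB_v)^{-1/2}; \tag{4.1}$$
see [BBH+20, Claim D.1]. We need two special cases.

**Lemma 4.2.** *(a) If $\Delta_u=aa^\top$ and $\Delta_v=bb^\top$, then*
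$$K_{uv}^2-1=\frac{\langle a,b\rangle_\Sigma^2}{(1+\|a\|_\Sigma^2)(1+\|b\|_\Sigma^2)-\langle a,b\rangle_\Sigma^2}\le\langle a,b\rangle_\Sigma^2 .$$
*(b) Let $\eta^2<\zeta\le1$, let each pair $(w,z_u)$ be $\Sigma$-orthonormal, and put*
$$\Delta_u=[w\ z_u]\,H\,[w\ z_u]^\top,\qquad H=\begin{pmatrix}1&\eta\\ \eta&\zeta\end{pmatrix}^{-1}-I. \tag{4.2}$$
*Then $\Theta+\Delta_u\succ0$ and, with $\xi=\langle z_u,z_v\rangle_\Sigma$,*
$$K_{uv}^{-2}=(1-\eta^2\xi)^2-(1-\zeta)^2\xi^2 .$$

*Proof.* For (a), substitute $B_u=-\Sigma^{1/2}aa^\top\Sigma^{1/2}/(1+\|a\|_\Sigma^2)$ in (4.1).

For (b), the matrix $G_u=\Sigma^{1/2}[w\ z_u]$ has orthonormal columns, and $B_u=G_uMG_u^\top$ with $M=\begin{pmatrix}0&\eta\\ \eta&\zeta-1\end{pmatrix}$. Both $I+M$ and $I-M$ are positive definite. Since $Q=G_u^\top G_v=\operatorname{diag}(1,\xi)$, we get
$$\det(I-B_uB_v)=\det(I-MQ)\det(I+MQ).$$
The two factors are $1-\eta^2\xi\pm(1-\zeta)\xi$. □

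### 4.2 Choice of alternative distributions

We first recall a classical fact.

**Fact 4.3.** *A walk-summable $W$ can be written as $\sum_eb_eb_e^\top$ with nonzero $2$-sparse $b_e$. Hence $W\preceq2\operatorname{diag}(W)$. Its Schur complements are walk-summable.*

*Proof.* By rescaling, assume that $W$ is diagonally dominant. Use the vectors $\sqrt{|W_{ij}|}\,(e_i+\operatorname{sgn}(W_{ij})e_j)$ for $i<j$, and multiples of the $e_i$ for the remaining diagonal. Each term satisfies $bb^\top\preceq2\operatorname{diag}(bb^\top)$. Eliminating an index $n$ preserves dominance, because
$$\sum_{j\ne i,n}\Big|W_{ij}-\frac{W_{in}W_{jn}}{W_{nn}}\Big|\le W_{ii}-|W_{in}|+\frac{|W_{in}|(W_{nn}-|W_{in}|)}{W_{nn}}=W_{ii}-\frac{W_{in}^2}{W_{nn}}.\qquad\square$$

Put $N=2\lceil p^{1/5}\rceil$ and $\tau=p^{-1/4}$. We say that $\Theta$ has *$(\ell,h)$-probes* if there are $\ell$-sparse vectors $a_1,\dots,a_N$ and marked coordinates $i_1,\dots,i_N$ with
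$$\|a_e\|_\Sigma=1,\qquad|a_e(i_e)|\ge h,\qquad\sum_{e\ne f}\big(\langle a_e,a_f\rangle_\Sigma^2+a_f(i_e)^2\big)\le\tau^2. \tag{4.3}$$

**Lemma 4.4.** *Fix $\gamma$ and $\ell$, and let $p$ be large.*

1. *A $\gamma$-dominant $\Theta$ has $(2,1/(2\sqrt\gamma))$-probes. They can be taken $1$-sparse if $W$ is diagonal.*
2. *Any $\Theta$ with at most $\ell$ nonzero entries per row has $(\ell,1)$-probes.*

*Proof.* For the second claim, take $a_e=\theta_{i_e}$ along an independent set of the graph.

For the first, write $W=\sum_e\lambda_ea_ea_e^\top$ with $\lambda_e>0$, $a_e$ $2$-sparse and $\|a_e\|_\Sigma=1$. The $a_e$ are $1$-sparse if $W$ is diagonal. We have
$$\sum_e\lambda_e=\operatorname{tr}(W\Sigma)\le p,\qquad\sum_e\lambda_e\|a_e\|_2^2=\operatorname{tr}W\ge p/\gamma,$$
and $\|a_e\|_2^2\le2$ by (1.1). So the terms with $\|a_e\|_2^2\ge1/(2\gamma)$ have total weight at least $p/(4\gamma)$.

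Draw $N$ of these terms independently, with probabilities proportional to $\lambda_e$, and mark a largest coordinate of each. A draw $a$ satisfies $\mathbb E\,aa^\top\preceq(4\gamma/p)\Theta$. The sum in (4.3) therefore has expectation at most $8\gamma N^2/p=o(\tau^2)$, and Markov's inequality finishes the proof. □

In this sampling, a given coordinate is marked by a given draw with probability $O(1/p)$. If $\Theta$ has degree at most $p^{1/20}$, we may thus take the marked coordinates pairwise nonadjacent. The priors below then create a new edge.

Assume now that $\Theta$ has $(\ell,h)$-probes, with $\ell,h$ fixed and $2\ell\le d\le p^{1/20}$. Constants in the lower bounds may depend on $\ell$ and $h$. We will use the following observation for $i\neq j$:
$$a(i)^2,a(j)^2\ge4\kappa,\quad a(i)a(j)\Theta_{ij}\le0\quad\Longrightarrow\quad|\rho_{ij}(\Theta+aa^\top)-\Theta_{ij}|\ge\tfrac43\kappa. \tag{4.4}$$
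To see this, put $g=\sqrt{(1+a(i)^2)(1+a(j)^2)}$. The difference is the sum of $a(i)a(j)/g$ and $-\Theta_{ij}(1-1/g)$. These have the same sign, and the first has magnitude at least $4\kappa/(1+4\kappa)$.

Set $\omega=16\kappa/h^2$.

**Prior I.** For $u\le N/2$, let $w_u$ be the $\Sigma$-normalization of $a_{2u-1}\pm a_{2u}$. At the two marked coordinates $i,j$, its entries have magnitude at least $h/2$. Choose the sign so that $w_u(i)w_u(j)\Theta_{ij}\le0$. Take $u$ uniform and $\Delta_u=\omega w_uw_u^\top$. By (4.4), $\Delta_u\in\mathcal A$.

**Prior II($\zeta$).** This prior is defined when $d\ge3\ell$, $d\kappa\ge1$ and $1/d\le\zeta\le1$. Put $s=\lfloor d/\ell\rfloor-2\ge d/(4\ell)$ and $w=w_1$. Let $u$ be a uniform $s$-subset of $\{3,\dots,N\}$. Obtain $z_u$ by $\Sigma$-orthonormalizing $s^{-1/2}\sum_{e\in u}a_e$ against $w$. Define $\Delta_u$ by (4.2) with $\eta^2=\zeta\omega/(1+\omega)$.

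We check that $\Delta_u\in\mathcal A$. It is supported on at most $(s+2)\ell\le d$ coordinates. Moreover $H_{11}=\omega$, $\|H\|=O(d)$, and $z_u(i_1),z_u(i_2)=O(\tau)$ by (4.3). On the block $\{i_1,i_2\}$ it therefore equals $\omega ww^\top+O(d\tau)$. Since $d\tau=o(1/d)=o(\kappa)$, (4.4) gives the claim.

Finally, (4.3) and a union bound give
$$|\langle z_u,z_v\rangle_\Sigma|\le\frac{|u\cap v|}s+O(\tau),\qquad\mathbb P(|u\cap v|=j)\le\Big(\frac{s^2}{N-2}\Big)^j\le p^{-j/10}. \tag{4.5}$$

### 4.3 Information threshold from LDLR

**Theorem 4.5.** *Let $\Theta$ have $(\ell,h)$-probes and let $2\ell\le d\le p^{1/20}$. There are $c=c(\ell,h)>0$ and a prior on $\mathcal A$ such that $\mathrm{Adv}_m=o(1)$ whenever $m\le c(\kappa^{-2}+d/\kappa)\log p$.*

*Proof.* Under Prior I, $\langle w_u,w_v\rangle_\Sigma=O(\tau)$ for $u\ne v$. Lemma 4.2(a) gives
$$\mathbb EK_{uv}^m\le p^{-1/5}e^{m\omega^2/2}+e^{O(m\omega^2\tau^2)}.$$
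This is $1+o(1)$ for $m\le c\kappa^{-2}\log p$, which suffices if $d<3\ell$ or $d\kappa<1$.

Otherwise, consider also Prior II(1). Here $K_{uv}=(1-\eta^2\xi)^{-1}\le1+\omega|\xi|$. By (4.5),
$$\mathbb EK_{uv}^m\le e^{O(m\omega\tau)}\Big(1+\sum_{j\ge1}p^{-j/10}e^{m\omega j/s}\Big).$$
This is $1+o(1)$ for $m\le c(d/\kappa)\log p$. Use whichever prior gives the larger range. □

### 4.4 Dominant matrices predict an IC Gap via LDLR

#### 4.4.1 Low degree bounds

**Lemma 4.6.** *For every $C_0\ge1$ there is $c_0\in(0,1)$ with the following property. Let $s\le p^{1/20}$ and $1\le r\le c_0s$, and let $u,v$ be independent uniform $s$-subsets of $\{3,\dots,N\}$. Suppose that numbers $0\le x_{uv}\le|u\cap v|/s+C_0\tau$ satisfy*
$$|K_{uv}-1|\le C_0\Big(x_{uv}^2+\frac rsx_{uv}\Big)\ \text{ if }x_{uv}\le\tfrac12,\qquad|K_{uv}-1|\le C_0\Big(\frac sr\Big)^2\ \text{ always}.$$
*Then $\mathrm{Adv}_{r\log p}=o(1)$ for $m\le c_0s^2\log p/r$.*

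*Proof.* Put $k=r\log p$, $j=|u\cap v|$, $y=m|K_{uv}-1|$ and $R=\sum_{1\le t\le k}y^t/t!$. Fact 2.1 gives $\mathrm{Adv}_k^2\le\mathbb ER$.

If $j=0$, then $y=O(s^2\tau\log p)=o(1)$, so $R=o(1)$. If $j\ge1$, then $x_{uv}\le2j/s$, and there are three cases.

1. Suppose $x_{uv}\le1/2$ and $j\le r$. Then $y\le6C_0c_0j\log p$, and $R\le e^y$.
2. Suppose $x_{uv}\le1/2$ and $j>r$. Then $ky\le6C_0c_0j^2\log^2p$. Since $t!\le k^t$, we have $R\le\sum_t(ky)^t/(t!)^2\le e^{2\sqrt{ky}}$.
3. Suppose $x_{uv}>1/2$, so that $j\ge s/4$. Put $\lambda=C_0(s/r)^4\ge1$. Then $y\le\lambda k$, so $R\le\lambda^ke^{y/\lambda}\le p^{r\log(e\lambda)}$. The exponent is at most $s/80$ once $r/s$ is small enough.

For small $c_0$, each case gives $R\le p^{j/20}$. By (4.5), $\mathbb ER\le o(1)+\sum_{j\ge1}p^{-j/20}=o(1)$. □

**Theorem 4.7.** *Under the hypotheses of Theorem 4.5, for every $r\ge1$ there is a prior on $\mathcal A$ such that $\mathrm{Adv}_{r\log p}=o(1)$ whenever*
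$$m\le c(\ell,h)\,(\kappa^{-2}+d/\kappa+d^2/r)\log p.$$

*Proof.* Suppose first that $d\ge3\ell$, $d\kappa\ge1$ and $r\le s$. Use Prior II($\zeta$) with $\zeta=r/s$, and put $x=|\xi|$.

We have $\eta^2+(1-\zeta)=1-\zeta/(1+\omega)$. So both factors $1-\eta^2\xi\pm(1-\zeta)\xi$ of $K_{uv}^{-2}$ are at least $\max\{1-x,\ \zeta/(1+\omega)\}$. It follows that $|K_{uv}-1|\le(1+\omega)s/r$ always.

If $x\le1/2$, then $K_{uv}^{-2}\ge1/4$ and $|K_{uv}^{-2}-1|\le2\zeta x+x^2$. Hence $|K_{uv}-1|\le4(2\zeta x+x^2)$.

Lemma 4.6 now gives $\mathrm{Adv}_{r\log p}=o(1)$ for $m\le c_0s^2\log p/r$, provided $r\le c_0s$. Take the better of this prior and that of Theorem 4.5.

In all remaining cases $d^2/r=O(\kappa^{-2}+d/\kappa)$, so Theorem 4.5 alone suffices. □

#### 4.4.2 Divergence of LDLR and a matching test

Let $W\preceq\Theta\preceq\gamma W$ with $W$ walk-summable. From here on, $\gamma$ and $d$ may grow arbitrarily unless stated otherwise. Put $\|a\|_*^2=a^\top W^{-1}a$ and $\Phi=\Theta W^{-1}$. Then
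$$\|a\|_\Sigma\le\|a\|_*,\qquad\|\Phi a\|_\Sigma\le\sqrt\gamma\,\|a\|_*,\qquad\langle\Phi a,a\rangle_\Sigma=\|a\|_*^2. \tag{4.6}$$

**Lemma 4.8.** *Every $n$-sparse vector $\delta$ is a sum of $2$-sparse vectors $y_e$ with $\sum_e\|y_e\|_*\le\sqrt n\,\|\delta\|_*$.*

*Proof.* Restrict to the support $T$ of $\delta$ and let $G=(W^{-1})_{TT}$. Its inverse is a Schur complement of $W$, so $G^{-1}=\sum_eb_eb_e^\top$ with $2$-sparse $b_e$ by Fact 4.3. The vectors $y_e=(b_e^\top G\delta)b_e$ sum to $\delta$. By Cauchy–Schwarz,
$$\Big(\sum_e\|y_e\|_*\Big)^2\le\sum_eb_e^\top Gb_e\cdot\sum_e(b_e^\top G\delta)^2=|T|\,\delta^\top G\delta.\qquad\square$$

For $J\subseteq[p]$, let $V(J)=\operatorname{span}\{e_j,\Phi e_j,\theta_j:j\in J\}$. For a symmetric matrix $S$, define
$$\operatorname{dev}_q(S)=\max\big\{|a^\top(S-\Sigma)a|:\ |J|\le q,\ a\in V(J),\ \|a\|_\Sigma=1\big\}.$$
By symmetry, $|a^\top(S-\Sigma)b|\le\operatorname{dev}_q(S)\|a\|_\Sigma\|b\|_\Sigma$ whenever $a,b\in V(J)$ and $|J|\le q$.

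**Lemma 4.9.** *Let $\Theta+\Delta\succ0$, where the column $\delta_i=\Delta e_i$ has $n_i\le d$ nonzero entries. Put $\Sigma'=(\Theta+\Delta)^{-1}$, $\Gamma=\Sigma'-\Sigma$ and $\alpha=\operatorname{dev}_3(\Sigma')$. If $r\le d$ is a positive integer and $\operatorname{dev}_{4r}(\Sigma')\le r/(4\sqrt\gamma\,d)$, then for all $i,j$,*
$$\|\delta_i\|_*\le2\alpha\sqrt{\gamma n_i},\qquad|\Delta_{ij}+\theta_j^\top\Gamma\theta_i|\le2\sqrt\gamma\,d\,\alpha^2 .$$

*Proof.* Write $\delta=\delta_i$. From $\Sigma'(\theta_i+\delta)=e_i=\Sigma\theta_i$ we obtain
$$\Sigma\delta=-\Gamma\theta_i-\Gamma\delta. \tag{4.7}$$
Both claims follow at once if $\delta=0$. Otherwise, decompose $\delta$ by Lemma 4.8 and bound each term using (4.6). This gives
$$|(\Phi\delta)^\top\Gamma\theta_i|\le\alpha\sqrt{\gamma n_i}\,\|\delta\|_*,\qquad|\theta_j^\top\Gamma\delta|\le\alpha\sqrt{n_i}\,\|\delta\|_*. \tag{4.8}$$

For the quadratic term, sample $y_e/\pi_e$ with probability $\pi_e\propto\|y_e\|_*$. Let $Y$ be the average of $r$ independent samples. It is $2r$-sparse, has mean $\delta$, and satisfies
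$$\mathbb E\|Y\|_*^2\le(1+d/r)\|\delta\|_*^2\le(2d/r)\|\delta\|_*^2.$$
With an independent copy $Y'$,
$$|(\Phi\delta)^\top\Gamma\delta|=|\mathbb E\,(\Phi Y)^\top\Gamma Y'|\le\operatorname{dev}_{4r}(\Sigma')\sqrt\gamma\,\frac{2d}r\|\delta\|_*^2\le\tfrac12\|\delta\|_*^2 .$$

Multiplying (4.7) by $(\Phi\delta)^\top$ now yields $\|\delta\|_*^2\le\alpha\sqrt{\gamma n_i}\|\delta\|_*+\frac12\|\delta\|_*^2$, which is the first claim. Multiplying (4.7) by $\theta_j^\top$ yields $\Delta_{ij}+\theta_j^\top\Gamma\theta_i=-\theta_j^\top\Gamma\delta$. The second claim follows from (4.8) and the first. □

Let $\hat\Sigma=\frac1m\sum_tx_tx_t^\top$ and $\varepsilon_q=12\sqrt{q\log p/m}$.

> **Algorithm: Local-Check($r$).** Reject the null if $\operatorname{dev}_q(\hat\Sigma)>\varepsilon_q$ for some $q\in\{3,4r\}$.

Each set $J$ requires two positive semidefiniteness checks, so the running time is $p^{O(r)}m$.

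**Theorem 4.10.** *There is an absolute constant $C$ with the following property. Let $\Theta$ be $\gamma$-dominant, $r\in\{1,\dots,d\}$, and*
$$m\ge C\Big(\frac1{\kappa^2}+\frac{\sqrt\gamma\,d}\kappa+\frac{\gamma d^2}r\Big)\log p .$$
*Then both errors of Local-Check($r$) are at most $4p^{-3}$, uniformly over $\mathcal A$. Moreover, for large $p$, $\mathrm{Adv}_{9r\log p}\ge p^5$ for every prior on $\mathcal A$.*

*Proof.* **Separation.** Fix a constant $L\ge3$. We claim that, for $C$ large enough, every $\Delta\in\mathcal A$ satisfies
$$\operatorname{dev}_q(\Sigma')>L\varepsilon_q\quad\text{for some }q\in\{3,4r\}. \tag{4.9}$$
Suppose not. The third term in the bound on $m$ makes Lemma 4.9 applicable. The first two terms then give
$$\mu:=\max_{i,j}|\Delta_{ij}|\le L\varepsilon_3+2\sqrt\gamma\,dL^2\varepsilon_3^2<\kappa/4.$$
Every edge strength therefore changes by at most $2\mu/(1-\mu)<\kappa$, a contradiction.

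**Errors.** We have $\varepsilon_q\le1/3$ because $d^2/r\ge r$. There are at most $p^q$ nonempty sets $J$ with $|J|\le q$, and $\dim V(J)\le3q$. Let $S$ be the true covariance. Apply Fact 2.2 with $x^2=4q\log p$ and take a union bound. With probability at least $1-4p^{-3}$,
$$|a^\top(\hat\Sigma-S)a|\le\varepsilon_q\,a^\top Sa$$
on all these subspaces, for both values of $q$.

On this event the test accepts if $S=\Sigma$. If $S=\Sigma'$, acceptance would imply $\operatorname{dev}_q(\Sigma')\le2\varepsilon_q/(1-\varepsilon_q)\le3\varepsilon_q$ for both $q$, contrary to (4.9).

**A polynomial.** Let $M_J$ be the matrix of the form $\hat\Sigma-\Sigma$ in a $\Sigma$-orthonormal basis of $V(J)$, and let $t_q=2\lceil q\log p\rceil\le9r\log p$. Integrating the tail in Fact 2.2 shows that, under the null and for $|J|\le q$, the $L^{2t_q}$-norm of $\|M_J\|$ is
$$O\big(\sqrt{t_q/m}+t_q/m\big)\le C_1\varepsilon_q,$$
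where $C_1\ge1$ is absolute. Set
$$f=\sum_{q\in\{3,4r\}}\ \sum_{1\le|J|\le q}\operatorname{tr}\Big[\Big(\frac{M_J}{eC_1\varepsilon_q}\Big)^{t_q}\Big].$$
Each monomial of $f$ involves at most $9r\log p$ samples, and
$$\|f\|_{L^2(P_0)}\le\sum_q3q\,p^qe^{-t_q}\le1.$$
Take $L=e^2C_1$. All summands of $f$ are nonnegative, so Jensen's inequality and (4.9) give $\mathbb Ef\ge e^{t_3}\ge p^6$ under every alternative. Hence $\mathrm{Adv}_{9r\log p}\ge p^6-1$. □

The term $d/\kappa$ comes from perturbations that also have many weak entries. The gap persists if these are forbidden, as they are in [Rus21, Theorem 5.1].

**Corollary 4.11.** *Restrict $\mathcal A$ to those $\Delta$ whose nonzero entries all have magnitude at least $\kappa$.*

1. *The conclusions of Theorem 4.10 hold for $m\ge C\gamma(\kappa^{-2}+d^2/r)\log p$.*
2. *Suppose that $\Theta$ has bounded condition number, $2\le d\le p^{1/20}$ and $1\le r\le\sqrt d$. Then some prior on this class has $\mathrm{Adv}_{r\log p}=o(1)$ for $m\le c(\kappa^{-2}+d^2/r)\log p$.*

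*Proof.* Suppose (4.9) fails. Since $W\preceq2I$, Lemma 4.9 gives
$$n_i\kappa^2\le\|\delta_i\|_2^2\le2\|\delta_i\|_*^2\le8\gamma L^2\varepsilon_3^2\,n_i.$$
For large $C$ this forces $\Delta=0$. So (4.9) holds, and the rest of the proof of Theorem 4.10 is unchanged.

For the second part, the probes are $1$-sparse, so Prior I lies in the restricted class. It gives the term $\kappa^{-2}$, which suffices for bounded $d$.

For large $d$, put $s=d$, $b_u=\frac{\sqrt\omega}2\sum_{e\in u}\pm a_e$ and $\Delta_u=b_ub_u^\top$. Choose the signs so that (4.4) holds for one pair. All nonzero entries of $\Delta_u$ have magnitude at least $4\kappa$. Let $x$ be the absolute $\Sigma$-cosine between $b_u$ and $b_v$, so that $x\le|u\cap v|/s+O(\tau)$. By Lemma 4.2(a),
$$0\le K_{uv}-1\le\min\{x^2/(1-x^2),\ \|b_u\|_\Sigma^2\}.$$
Since $\|b_u\|_\Sigma^2=O(s)=O(s^2/r^2)$, Lemma 4.6 applies. □

### 4.5 The exact threshold for a single edge

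Given unit vectors $g_1,\dots,g_p$, call $i$ and $j$ *near* if $|\langle g_i,g_j\rangle|>1/\log p$.

**Lemma 4.12.** *Fix $\epsilon\in(0,1)$. Suppose that each index is near at most $p^{o(1)}$ indices. Let $U$ be a set of $p^{2-o(1)}$ pairs $u=\{i,j\}$ that are not near, and let $A_u=s_u(g_ig_j^\top+g_jg_i^\top)$. Assume that $s_u>0$, $\max_us_u\to0$ and $ms_u^2\le(4-\epsilon)\log p$. Then the uniform mixture of the laws $\mathcal N(0,(I+A_u)^{-1})^{\otimes m}$ is at total variation distance $o(1)$ from $\mathcal N(0,I)^{\otimes m}$.*

*Proof.* Let $L_u$ be the $m$-sample likelihood ratio, and put $\tilde L_u=L_u\mathbf 1\{L_u\le p^{2-\epsilon/4}\}$.

The nonzero eigenvalues of $A_u$ are $\pm(1+o(1))s_u$. Under alternative $u$, $\log L_u$ therefore has mean $(\frac12+o(1))ms_u^2\le(2-\epsilon/2+o(1))\log p$ and variance $O(\log p)$. Chebyshev's inequality gives $\mathbb E_0\tilde L_u=1-o(1)$, uniformly in $u$.

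Next, $\mathbb E_0\tilde L_u\tilde L_v\le\min\{K_{uv}^m,\ p^{2-\epsilon/4}\}$. In (4.1), $B_u=-A_u+O(s_u^2)$, and $B_u$ is supported on $\operatorname{span}(g_i,g_j)$. Fix $u=\{i,j\}$ and classify $v=\{k,l\}$ by how many of its elements are near an element of $u$.

- *None.* The projections onto the two spans have a product of norm $O(1/\log p)$. So $B_uB_v$ has at most two nonzero eigenvalues, both $O(s_us_v/\log^2p)$. Thus $K_{uv}^m=1+o(1)$.
- *One.* Here
$$\operatorname{tr}(A_uA_v)=2s_us_v\big(\langle g_i,g_k\rangle\langle g_j,g_l\rangle+\langle g_i,g_l\rangle\langle g_j,g_k\rangle\big)=o(s_us_v).$$
Hence $\log K_{uv}=\frac12\operatorname{tr}(A_uA_v)+o(s_us_v)=o(s_us_v)$, and $K_{uv}^m=p^{o(1)}$. These $v$ form a fraction at most $p^{-1+o(1)}$ of $U$.
- *Two.* These $v$ form a fraction at most $p^{-2+o(1)}$ of $U$, and each contributes at most $p^{2-\epsilon/4}$.

So the average of the $\tilde L_u$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to $1$ in $L^1$. The same holds for the average of the $L_u$, since $\mathbb E_0|L_u-\tilde L_u|=o(1)$. □

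A matrix of condition number $\gamma$ satisfies $\|\Sigma\|\le\gamma$ after our rescaling. The next theorem therefore covers the well-conditioned setting of [Rus21].

**Theorem 4.13.** *Let $\|\Sigma\|\le\gamma=p^{o(1)}$ and $\kappa\gamma\to0$. Let $\Delta_u=\kappa(e_ie_j^\top+e_je_i^\top)$ for a uniform pair $u=\{i,j\}$. Write $F(x)$ for the fraction of pairs with $m\kappa^2\Sigma_{ii}\Sigma_{jj}\ge x\log p$. For every fixed $\epsilon\in(0,1)$,*
$$F(4+\epsilon)-o(1)\le d_{\mathrm{TV}}(P_0,P_{\mathcal S})\le F(4-\epsilon)+o(1).$$
*A polynomial-time test achieves the left-hand side.*

*Proof.* Whiten the samples, and put $g_i=\Sigma^{1/2}e_i/\sqrt{\Sigma_{ii}}$ and $s_u=\kappa\sqrt{\Sigma_{ii}\Sigma_{jj}}\le\kappa\gamma$. Since $\Sigma_{kk}\ge1$,
$$\sum_k\langle g_i,g_k\rangle^2\le(\Sigma^2)_{ii}/\Sigma_{ii}\le\gamma.$$
So each index is near at most $\gamma\log^2p$ indices.

Let $U$ consist of the pairs that are not near and have $ms_u^2<(4-\epsilon)\log p$. Either $|U|<p^2/\log p$, in which case $U$ has prior mass $o(1)$, or Lemma 4.12 applies. Convexity of total variation gives the upper bound in both cases.

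For the lower bound, assume $F(4+\epsilon)>0$. Then $m/\log p\to\infty$, so $x=\sqrt{(4+\epsilon/2)\log p/m}\to0$. Reject if $|\hat\Sigma_{ij}-\Sigma_{ij}|>x\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for some pair that is not near.

Under the null, the normalized summands are uniformly subexponential with variance $1+o(1)$. Bernstein's inequality bounds the type I error by $p^2e^{-(1-o(1))mx^2/2}=o(1)$.

Now let $u$ be a pair that is not near, with $ms_u^2\ge(4+\epsilon)\log p$. Under alternative $u$, its normalized statistic has mean $g_i^\top B_ug_j=-(1+o(1))s_u$ and variance $O(1/m)$. By Chebyshev's inequality, the test rejects with probability $1-o(1)$. □

## 5 Beyond dominant matrices

### 5.1 Arbitrary precision matrices

**Theorem 5.1.** *For every $\Theta\succ0$, the conclusions of Theorem 4.10 hold with $r=d$ and $\Phi=I$ as soon as $m\ge C(\kappa^{-2}+d/\kappa)\log p$.*

*Proof.* Suppose $\beta=\operatorname{dev}_{4d}(\Sigma')\le1/2$. The vectors $\delta_i,\theta_i,\theta_j$ lie in a common $V(J)$ with $|J|\le4d$. Multiplying (4.7) by $\delta_i^\top$ gives $\|\delta_i\|_\Sigma\le2\beta$. Multiplying it by $\theta_j^\top$ then gives
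$$|\Delta_{ij}+\theta_j^\top\Gamma\theta_i|\le2\beta^2. \tag{5.1}$$
If (4.9) failed, then for large $C$ we would have $\beta\le1/2$ and
$$\max_{i,j}|\Delta_{ij}|\le L\varepsilon_3+2L^2\varepsilon_{4d}^2<\kappa/4.$$
This is the same contradiction as before. The rest of the proof of Theorem 4.10 does not use dominance. □

With $d=1$, this removes the factor $\gamma^2$ from [Rus21, Theorem 4.11]. By Lemma 4.4 and Theorem 4.5, the bound is tight for every null with $\ell=O(1)$ nonzero entries per row, when $2\ell\le d\le p^{1/20}$. By Theorem 4.7, each such null also has a low-degree gap of order at least $1+d\kappa$.

### 5.2 The exact constant for sparse precision matrices

**Theorem 5.2.** *Fix $\epsilon\in(0,1)$ and let $d\kappa\to0$.*

1. *For every $\Theta\succ0$, Problem 1.2 can be solved with vanishing errors from $m=\lceil(4+\epsilon)\log p/\kappa^2\rceil$ samples in time $p^{O(d)}m$. The time is $p^{O(1)}m$ if $\Theta$ is $\gamma$-dominant and $\sqrt\gamma\,d\kappa\to0$.*
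2. *If $\Theta$ has at most $d=p^{o(1)}$ nonzero entries per row and $m\le(4-\epsilon)\log p/\kappa^2$, then the two worst-case errors of every test sum to at least $1-o(1)$.*

*Proof.* For the first part, put $Z_t=\Theta x_t$ and
$$T_{ij}=\frac1m\sum_{t=1}^m\Big(Z_t(i)Z_t(j)-\frac{\Theta_{ij}}2\big(Z_t(i)^2+Z_t(j)^2\big)\Big).$$
Run Local-Check, with $r=1$ in the dominant case and as in Theorem 5.1 otherwise. Also reject if $\max_{i<j}|T_{ij}|>x:=\sqrt{(4+\epsilon/2)\log p/m}$.

Under the null, $Z_t(i)$ and $Z_t(j)$ are standard normal with correlation $\Theta_{ij}$. Passing to their sum and difference shows that each summand has the law of $(1-\Theta_{ij}^2)gg'$, with $g,g'$ independent standard normals. Since $\mathbb Ee^{\lambda gg'}=(1-\lambda^2)^{-1/2}$, the second check errs with probability at most $p^2e^{-(1-o(1))mx^2/2}=o(1)$.

Under an alternative, Local-Check rejects with probability $1-o(1)$ unless $\operatorname{dev}_q(\Sigma')\le3\varepsilon_q$ for both $q$. In that remaining case, Lemma 4.9 or (5.1) gives, for all $i,j$,
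$$\Delta_{ij}=-\theta_j^\top\Gamma\theta_i+o(\kappa)=O(\kappa).$$
Consequently,
$$\rho_{ij}(\Theta+\Delta)-\Theta_{ij}=\Delta_{ij}-\tfrac12\Theta_{ij}(\Delta_{ii}+\Delta_{jj})+O(\kappa^2)=-\mathbb ET_{ij}+o(\kappa).$$
Some pair therefore has $|\mathbb ET_{ij}|\ge(1-o(1))\kappa$. The variance of $T_{ij}$ is $O(1/m)=o(\kappa^2)$, and $x/\kappa$ is at most a constant less than $1$. So the second check rejects with probability $1-o(1)$.

For the second part, let $U$ be the set of pairs for which $\theta_i$ and $\theta_j$ have disjoint supports. At most $pd^2$ pairs are excluded. Put
$$\Delta_u=\kappa(\theta_i\theta_j^\top+\theta_j\theta_i^\top).$$
Its rows are $d$-sparse, and it creates the edge $\{i,j\}$ with strength exactly $\kappa$. After whitening it equals $\kappa(g_ig_j^\top+g_jg_i^\top)$, where $g_i=\Theta^{1/2}e_i$ and $\langle g_i,g_k\rangle=\Theta_{ik}$. This matrix has norm $\kappa<1$, so $\Delta_u\in\mathcal A$. Lemma 4.12 concludes the proof. □

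### 5.3 Future work

Our bounds match up to constants when $\gamma$ is fixed. We do not determine the optimal dependence of the term $d^2/r$ on a growing $\gamma$, and we have not optimized the range $d\le p^{1/20}$. We also do not address Question 1.5 of [Rus21], which concerns learning a general model when no null is given.

## 6 Conclusion

For well-conditioned and diagonally dominant nulls, the product $d\kappa$ decides whether the low degree model predicts a gap in Problem 1.2. If it is bounded, $\Theta(\log p/\kappa^2)$ samples are necessary, and they suffice in polynomial time, even when every row of the precision matrix may change. If it grows, polynomials of degree $O(\log p)$ need a factor of order $d\kappa$ more samples than unrestricted tests. The gap closes at degree $\Theta(d\kappa\log p)$, where Local-Check reaches the information threshold in time $p^{O(d\kappa)}m$.
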